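\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Mnat}{M$^{\natural}$}

\begin{document}

\title{A Note on Generating Jump M-convex Functions\\ from M-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jump \Mnat-convexity is preserved by sign changes, aggregation, projection, convolution, composition and transformation by networks. Applied to M-convex functions, these operations produce the functions that arise from weighted factors and weighted matroid parity. We ask whether they produce every jump \Mnat-convex function. They do not, even if pointwise limits are allowed: a $\{0,1\}$-valued function of five binary variables is a counterexample. For binary delta-matroids we give a complete answer, relative to an arbitrary family of additional generators. In particular, the delta-matroid of a graph is generated by M-convex functions if and only if each prime induced subgraph has a vertex bipartition whose two parts have ranks summing to at most two over GF(2). We also obtain an infinite chain of classes, each closed under all the operations, between \Mnat-convexity and jump \Mnat-convexity. The main tool is a rigidity theorem: every valuation on the delta-matroid of a prime graph is affine.
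\end{abstract}

\section{Introduction}

Jump M-convex functions \cite{Mur06} extend M-convex functions \cite{Mur03} from base polyhedra to the constant-parity case of the jump systems of \cite{BC95}. Murota \cite{Mur21} introduced the larger class of jump \Mnat-convex functions and identified it, through a parity lift, with jump M-convexity in one more variable. He then showed, building on \cite{KMT07}, that the class is closed under a long list of operations. Thus jump \Mnat-convexity is exactly what these operations generate from jump M-convexity.

The class of jump \Mnat-convex functions has a second distinguished subclass, the \Mnat-convex functions. This subclass is not closed under the operations. For instance, a sign change and a translation turn the M-convex set $\{(0,1),(1,0)\}$ into $\{(0,0),(1,1)\}$, and an aggregation turns this into $\{0,2\}$. In the same way one obtains the degree sequences of subgraphs, weighted factors, and weighted matroid parity with an arbitrary valuated matroid. It is therefore natural to ask:
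\begin{quote}
Is every jump \Mnat-convex function obtained from M-convex functions by these operations?
\end{quote}
A positive answer would be a second equivalence theorem, reducing the theory on jump systems to M-convexity and a pairing of variables.

We show that the answer is negative, and we locate the boundary exactly for binary delta-matroids. Our main result (Theorem~\ref{THmain}) applies to any family $\FF$ of generators added to the M-convex functions. It says that the delta-matroid of a graph $G$ is generated if and only if every prime induced subgraph of $G$ of width at least four already occurs in a single member of $\FF$. Here the width of a graph is the least value of $\rank G[A]+\rank G[B]$ over GF(2), for a bipartition $(A,B)$ of its vertices. The consequences include a polynomial-time test for the case $\FF=\emptyset$, a counterexample in five variables, and an infinite chain of closed classes.

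The closest earlier results concern smaller sets of generators. Dvo\v{r}\'ak and Kupec \cite{DK15} checked by computer that every even delta-matroid on at most five elements is realized by a matching gadget. Kazda, Kolmogorov and Rol\'inek \cite{KKR19} found one on six elements that is not. Matching gadgets are compositions of uniform matroids of rank one, whereas we allow all M-convex functions, of any size, as building blocks. Husi\'c, Loho, Smith and V\'egh \cite{HLSV22} showed that unvaluated matroids do not generate all valuated matroids under minors and network induction. Their setting stays within M-convexity, and their counterexamples are among our generators.

Our proof rests on a rigidity theorem for prime graphs (Theorem~\ref{THrigid}). Dress and Wenzel \cite{DW92} proved that binary matroids are rigid, which is the case of bipartite graphs; for general graphs rigidity fails, already for $K_4$. An analogous statement for signs is the theorem of Bouchet, Cunningham and Geelen \cite{BCG98} that a prime graph has an essentially unique principally unimodular orientation, if it has one. The idea of using pivots to reduce such a question to four-vertex subgraphs comes from their work.

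Section~\ref{SCdef} fixes the terminology and gives examples. Section~\ref{SCmain} states and proves the three theorems, and Section~\ref{SCcons} draws the consequences.

\section{Definitions}\label{SCdef}

All functions $f:\ZZ^N\to\RR\cup\{+\infty\}$ have a finite index set $N$ and a nonempty effective domain $\dom f=\{x\mid f(x)<+\infty\}$. The indicator function of a set $S$, equal to $0$ on $S$ and $+\infty$ elsewhere, is written $\delta_S$. We put $x(A)=\sum_{i\in A}x_i$.

An \emph{$(x,y)$-increment} is a signed unit vector $s$ with $\|x+s-y\|_1=\|x-y\|_1-1$. A function $f$ is \emph{jump M-convex} if, for all $x,y\in\dom f$ and every $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies
\begin{equation}\label{exc}
f(x)+f(y)\ \ge\ f(x+s+t)+f(y-s-t).
\end{equation}
It is \emph{jump \Mnat-convex} if this holds when $t=0$ is also permitted. The jump M-convex functions are the jump \Mnat-convex functions for which $x(N)$ has constant parity on $\dom f$. They are \emph{M-convex} when $x(N)$ is constant on $\dom f$. An \emph{\Mnat-convex} function is the projection of an M-convex function along one coordinate.

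The \emph{parity lift} $\tilde f(x_0,x)$ equals $f(x)$ if $x_0\in\{0,1\}$ and $x_0\equiv x(N)\pmod 2$, and equals $+\infty$ otherwise. By \cite[Theorem 3.2]{Mur21}, $f$ is jump \Mnat-convex if and only if $\tilde f$ is jump M-convex.

We consider the following operations, each applied only when the result has a nonempty effective domain and does not take the value $-\infty$.
\begin{description}
\item[(O1)] Translation, permutation and sign changes of the variables; multiplication by a positive number; addition of a separable convex function (such as an affine function or the indicator function of a box); restriction $f(x,\mathbf 0)$; and splitting, which substitutes a sum of new variables for a variable.
\item[(O2)] Projection $\inf_y f(x,y)$; aggregation $\inf\{f(x)\mid x(N_j)=y_j\ \forall j\}$ for a partition $(N_j)$ of $N$; infimal convolution; composition $\inf_z\{f_1(x,z)+f_2(y,z)\}$, which includes the direct sum; and transformation by a network with convex arc costs.
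\item[(O3)] The parity lift, and pointwise limits of sequences.
\end{description}
The operations (O1) and (O2) are those of \cite[Section 4]{Mur21}, where they are shown to preserve jump \Mnat-convexity. Limits preserve it too, since there are finitely many choices of $t$ in \eqref{exc}.

A class of jump \Mnat-convex functions is \emph{closed} if it contains all \Mnat-convex functions and is closed under (O1)--(O3). We write $\langle\FF\rangle$ for the smallest closed class containing a family $\FF$. The members of $\langle\emptyset\rangle$ are called \emph{M-generated}. The same words are used for a set when they apply to its indicator function.

\begin{example}\label{EXfactor}
For an edge of weight $w$, take the function with value $0$ at $(0,0)$, value $w$ at $(1,1)$, and $+\infty$ elsewhere. It is M-convex after a sign change. Form the direct sum over the edges of a graph, and aggregate the variables at each vertex. The result is the minimum weight of a subgraph with a given degree sequence, which is therefore M-generated. Composing an M-convex function with such edge functions gives the value function of a weighted matroid parity problem.
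\end{example}

We identify subsets of a finite set $V$ with points of $\{0,1\}^V$, and write $ij$ for $\{i,j\}$. A set $D\subseteq\{0,1\}^V$ is an \emph{even delta-matroid} if $\delta_D$ is jump M-convex. Its \emph{twist} by $Y$ is $D\sd Y=\{X\sd Y\mid X\in D\}$, obtained by the substitution $x_i\mapsto 1-x_i$ for $i\in Y$. Two members of $D$ are \emph{adjacent} if they differ in two elements. By \eqref{exc}, $D$ is connected under adjacency.

\begin{example}
Let $\mathcal C$ be a family of even subsets of $V$, any two of which differ in at least four elements. Add $m=\lfloor |V|/2\rfloor\ge1$ disjoint pairs of new elements. The sets of size $2m$ that consist of a member of $\mathcal C$ and some of the pairs also differ in at least four elements. They are therefore the non-bases of a sparse paving matroid. Composing this matroid with $\{(0,0),(1,1)\}$ on each pair gives the family of all even sets outside $\mathcal C$. Hence there are doubly exponentially many M-generated even delta-matroids.
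\end{example}

A simple graph $G$ on $V$ is identified with its adjacency matrix over GF(2), and all ranks are taken over this field. We write $G[A,B]$ for a submatrix and $G[A]=G[A,A]$. The family
\[
D(G)=\{X\subseteq V\mid G[X]\text{ is nonsingular}\}
\]
consists of the sets that induce a subgraph with an odd number of perfect matchings, including $\emptyset$. It is an even delta-matroid, and its twists are the \emph{binary} even delta-matroids \cite{Bou88}. For $X\in D(G)$ we have $D(G)\sd X=D(G*X)$, where the \emph{pivot} $G*X$ has an edge $ij$ exactly when $X\sd ij\in D(G)$ \cite{Bou88}. In particular, for an edge $ab$, the graph $G'=G*ab$ satisfies
\begin{equation}\label{pivot}
\begin{gathered}
G'(a,b)=1,\qquad G'(a,j)=G(b,j),\qquad G'(b,j)=G(a,j),\\
G'(i,j)=G(i,j)+G(i,a)G(b,j)+G(i,b)G(a,j)\qquad(i,j\notin\{a,b\}).
\end{gathered}
\end{equation}

A \emph{split} is a bipartition $(A,B)$ of $V$ with $|A|,|B|\ge2$ and $\rank G[A,B]\le1$. A graph without a split is \emph{prime} \cite{Cun82}. A prime graph on at least four vertices is connected. Pivoting preserves $\rank G[A,V\setminus A]$ (see \cite{Oum05}), and hence preserves primeness.

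The \emph{width} of $G$ is the even number
\[
\omega(G)=\min_{A\subseteq V}\bigl(\rank G[A]+\rank G[V\setminus A]\bigr).
\]
It is zero exactly when $G$ is bipartite. We call a graph \emph{essential} if it is prime and has width at least four.

\begin{example}\label{EXchain}
A 2-connected graph without a 4-cycle is prime. Indeed, the edges across a split would form a star, whose center would be a cut vertex.

For $g\ge2$, let $H_g$ be the cycle on $\ZZ/4g\ZZ$ with the $g$ chords $\{4i,4i+2\}$. It is prime by this criterion. The partition into even and odd vertices gives $\omega(H_g)\le2g$. Conversely, every bipartition leaves an edge of each triangle inside one part, and these $g$ edges form an induced matching. Thus $\omega(H_g)=2g$, and $H_g$ is essential.
\end{example}

\begin{example}\label{EXwheel}
Let $W_5$ be the wheel with rim $\ZZ/5\ZZ$ and hub $h$. The rim is prime, so a split of $W_5$ would have a side $\{h,i\}$; but this side has rank two. Thus $W_5$ is prime.

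If $\omega(W_5)\le2$, then some independent set has a complement of rank at most two. However, such a complement contains either four rim vertices or a set $\{h,i,i+1,i+3\}$, and both are nonsingular. Hence $W_5$ is essential.
\end{example}

Finally, let $H$ be a graph on $V$. A jump M-convex function $h$ on $\ZZ^N$ \emph{contains} $H$ if there are an identification of $V$ with a subset of $N$, a point $b\in\ZZ^N$ and an affine function $\ell$ such that
\begin{equation}\label{contain}
\arg\min\{h(b+x)-\ell(x)\mid x\in\{0,1\}^V\}\ \text{ is a twist of } D(H).
\end{equation}
A jump \Mnat-convex function contains $H$ if its parity lift does. For a jump M-convex function the lift only adds a constant coordinate, so the two definitions agree when $H$ has no isolated vertex.

\section{Generation of binary delta-matroids}\label{SCmain}

\subsection{Theorems}

The main result determines the binary even delta-matroids in every closed class.

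\begin{theorem}\label{THmain}
Let $\FF$ be any family of jump \Mnat-convex functions, and let $G$ be a graph. Then $\delta_{D(G)}\in\langle\FF\rangle$ if and only if every essential induced subgraph of $G$ is contained in some member of $\FF$.
\end{theorem}

The necessity comes from the fact that no operation can create an essential graph.

\begin{theorem}\label{THclosed}
For an essential graph $H$, the jump \Mnat-convex functions that do not contain $H$ form a closed class.
\end{theorem}

This in turn depends on rigidity.

\begin{theorem}\label{THrigid}
If $G$ is prime, then every jump M-convex function with effective domain $D(G)$ agrees on $D(G)$ with an affine function.
\end{theorem}

Primeness cannot be dropped. The set $D(K_4)$ consists of all even subsets of a four-element set, and the function on it that is $1$ at the full set and $0$ elsewhere is jump M-convex but not affine.

We prove the three theorems in reverse order.

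\subsection{Proof of Theorem~\ref{THrigid}}

Let $v$ be a real-valued function on $D=D(G)$, extended by $+\infty$. Take $X\in D$ and a four-element set $Q\subseteq V$. The eight sets $X\sd P$, with $P\subseteq Q$ even, form four pairs $\{X\sd P,\ X\sd(Q\setminus P)\}$. Call a pair \emph{active} if both of its members lie in $D$, and call the sum of $v$ over a pair its \emph{value}.

Three of the pairs correspond to the three ways of matching up $Q$, and they are active when that matching is present in $G*X$. The pair $\{X,X\sd Q\}$ is active when an odd number of these matchings are present. So all four pairs are active if $Q$ is a clique of $G*X$, and otherwise two pairs or none are active. If $v$ is jump M-convex, then by \eqref{exc} every active pair is accompanied by another of no greater value. Therefore
\begin{equation}\label{two}
\text{if exactly two pairs are active, their values are equal.}
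\end{equation}
We call $v$ \emph{flat} if, for all $X$ and $Q$, all active pairs have the same value. We first show that a failure of flatness produces a split, and then that flat functions are affine.

\begin{lemma}\label{LMclique}
Let $v$ be jump M-convex with $\dom v=D(G)$, and let $\{1,2,3,4\}$ be a clique of $G$. Put
\[
m_1=v(12)+v(34),\qquad m_2=v(13)+v(24),\qquad m_3=v(14)+v(23).
\]
If $m_1\notin\{m_2,m_3\}$, then $G$ has a split $(A,B)$ with $1,2\in A$ and $3,4\in B$.
\end{lemma}

\begin{proof}
We use induction on $|V|$. The hypothesis is symmetric in $1,2$ and also in $3,4$. If $1$ and $2$ have the same neighbors outside $\{1,2\}$, take $A=\{1,2\}$. Otherwise we may assume that a vertex $u\notin\{1,2,3,4\}$ is adjacent to $1$ but not to $2$.

If $u$ is adjacent to $j\in\{3,4\}$, then \eqref{two} for $Q=\{u,1,2,j\}$ gives
\begin{equation}\label{twin}
v(u1)+v(2j)=v(uj)+v(12).
\end{equation}
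Suppose that $u$ is adjacent to $3$ but not to $4$. Then \eqref{two} for $Q=\{u,1,3,4\}$ gives $v(u1)+v(34)=v(u3)+v(14)$. Together with \eqref{twin} this yields $m_1=m_3$, a contradiction. So $u$ is adjacent to both of $3,4$ or to neither.

The induction hypothesis, applied to the restriction of $v$ to $D(G-u)$, gives a split $(A_1,B_1)$ of $G-u$ with $1,2\in A_1$ and $3,4\in B_1$. In each of the two cases we find a second split $(A_2,B_2)$ and put
\[
A=A_1\cup A_2,\qquad B=B_1\cap B_2.
\]
This will be a bipartition of $V$ with $3,4\in B$. Let $r_i$ be row $i$ of $G$ restricted to $B$, and let $r=r_1=r_2\ne0$. We know that $r_i\in\{0,r\}$ for $i\in A_1$, and it remains to prove this for $i\in A_2$.

\emph{Case 1: $u$ is adjacent to $3$ and $4$.}
By \eqref{twin}, the difference $v(uj)-v(2j)$ is the same for $j=1,3,4$. The three sums for the clique $\{1,u,3,4\}$ are therefore $m_1,m_2,m_3$ shifted by a common constant. By induction, $G-2$ has a split $(A_2,B_2)$ with $1,u\in A_2$ and $3,4\in B_2$. Since $1\in A_2$, every $i\in A_2$ has $r_i\in\{0,r\}$.

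\emph{Case 2: $u$ is adjacent to neither.}
Put $G'=G*u1$ and $v'(X)=v(X\sd u1)$. By \eqref{pivot}, $\{u,2,3,4\}$ is a clique of $G'$. For distinct $i,j\in\{2,3,4\}$ we have $v'(uj)=v(1j)$, and \eqref{two} for $Q=\{u,1,i,j\}$ gives
\[
v'(ij)=v(ij)+v(u1)-v(\emptyset).
\]
Again the three sums are shifted by a common constant. By induction, $G'-1$ has a split $(A_2,B_2)$ with $u,2\in A_2$ and $3,4\in B_2$.

Let $r'_i$ be row $i$ of $G'$ restricted to $B$. By \eqref{pivot}, $r'_u=r$, and so $r'_i\in\{0,r\}$ for all $i\in A_2$. Also by \eqref{pivot},
\[
r'_i=r_i+G(i,u)\,r+G(i,1)\,r_u\qquad(i\in A_2\setminus\{u\}).
\]
Taking $i=2$ shows that $r_u\in\{0,r\}$. The same formula then gives $r_i\in\{0,r\}$ for every $i\in A_2$.
\end{proof}

\begin{lemma}\label{LMflat}
For any graph $G$, every flat function on $D(G)$ is affine.
\end{lemma}

\begin{proof}
For $X\in D=D(G)$, give the edge $ij$ of $G*X$ the weight $w(ij)=v(X\sd ij)-v(X)$. A \emph{potential} on a subgraph is a real vector $p$ with $w(ij)=p_i+p_j$ for all its edges.

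It suffices to find a potential on $G*X$ for a single $X$. Indeed, after subtracting an affine function, $v$ then vanishes at $X$ and at all members of $D$ adjacent to $X$. If $Y\in D$ and $|X\sd Y|=4$, there is an active pair other than $\{X,Y\}$ for $Q=X\sd Y$. Both of its members are adjacent to $X$, so $v(Y)=0$ by flatness. Thus the vanishing property passes from $X$ to each adjacent member of $D$, and $v=0$ by connectivity.

We use induction on $|V|$. A graph on at most three vertices always has a potential, so let $|V|\ge4$. By induction, $(G*X)-f$ has a potential for every $X\in D$ and every vertex $f$. In particular we may assume that $G$ is connected. The following observation applies to each graph $G*X$.

\begin{description}
\item[(E)] If every two neighbors of $f$ have a common neighbor other than $f$, then a potential on the graph without $f$ extends to $f$.
\end{description}
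To see this, let $k\ne f$ be a common neighbor of two neighbors $i,j$ of $f$. Flatness gives $w(fi)+w(jk)=w(fj)+w(ik)$, so $w(fi)-p_i=w(fj)-p_j$. Take this common value as $p_f$.

\emph{Case 1: some vertex $b$ of $G$ has degree at most two.}
By (E) we may assume that $b$ has two neighbors $a,c$, with no common neighbor except $b$. One of them, say $a$, has a neighbor $d\notin\{a,b,c\}$, and $d$ is not adjacent to $c$. By \eqref{pivot}, in $G*ab$ the neighbors of $a$ are exactly $b$ and $c$, and both are adjacent to $d$. So (E) applies to $a$ in $G*ab$.

\emph{Case 2: all degrees are at least three.}
If $|V|\le5$, then either $G$ is complete or it has two nonadjacent vertices with the same neighbors. In both situations (E) applies.

Let $|V|\ge6$. There is a set $U$ of $|V|-3$ vertices such that $G[U]$ is connected, and is nonbipartite if $G$ is. For this it suffices that a shortest odd cycle $C$, if there is one, misses at least three vertices. This is clear for a triangle. If $|C|\ge5$, then $C$ is chordless, so each of its vertices has a neighbor outside $C$. By minimality, each outside vertex has at most two neighbors on $C$. Hence there are at least three outside vertices.

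Let $V\setminus U=\{f_1,f_2,f_3\}$, and let $p^k$ be a potential on $G-f_k$. If $G$ is nonbipartite, the potential on $G[U]$ is unique. If $G$ is bipartite, it is unique up to a multiple of the $\pm1$ coloring of $G$, which may be added to any $p^k$. So we may assume that the $p^k$ agree on $U$. Each $f_j$ has a neighbor in $U$, so the two values $p^k(f_j)$ with $k\ne j$ also agree. The $p^k$ are thus restrictions of one vector $p$. Every edge misses some $f_k$, so $p$ is a potential on $G$.
\end{proof}

Now let $G$ be prime and let $v$ be jump M-convex on $D(G)$. Suppose that all four pairs are active for some $X$ and $Q$. Apply Lemma~\ref{LMclique} to the prime graph $G*X$, with each of the three labelings of $Q$. Each of $m_1,m_2,m_3$ equals one of the other two, so all three are equal. The same argument with $X\sd ij$ in place of $X$, where $i,j\in Q$ are distinct, shows that $\{X,X\sd Q\}$ has this value too. Together with \eqref{two}, this proves that $v$ is flat. Lemma~\ref{LMflat} completes the proof of Theorem~\ref{THrigid}. \qed

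\subsection{Proof of Theorem~\ref{THclosed}}

For a graph $G$ and $c\in\RR^V$, let $\rho(c)$ be the difference between the maximum and the minimum of $\langle c,x\rangle$ over $D(G)$. We write $\chi_A$ for the characteristic vector of $A$.

\begin{lemma}\label{LMrange}
{\rm (1)} For disjoint $A,B\subseteq V$,
\[
\rho(\chi_A-\chi_B)=\rank G[A,V\setminus B]+\rank G[B,V\setminus A].
\]
In particular, $\omega(G)=\min\{\rho(\sigma)\mid\sigma\in\{\pm1\}^V\}$.

\noindent
{\rm (2)} If $c\in\ZZ^V$ has sign vector $\sigma\in\{0,\pm1\}^V$, then $\rho(c)\ge\rho(\sigma)$.
\end{lemma}

The case $A\cup B=V$ of (1) is the formula for the width of a twist in \cite[Theorem 2.1]{CHMMN18}, specialized to $D(G)$.

\begin{proof}
(1) We show that the maximum of $|X\cap A|-|X\cap B|$ over $X\in D(G)$ is $\rank G[A,V\setminus B]$. The rows $X\cap A$ of $G[X]$ are independent, and deleting the columns $X\cap B$ gives the upper bound.

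For the lower bound, choose $Y\subseteq A$ with $G[Y]$ nonsingular and $|Y|=\rank G[A]$. Let $\Sigma$ be the Schur complement of $G[Y]$ in $G$, so that $\Sigma[A\setminus Y]=0$. Choose a largest nonsingular $\Sigma[R,S]$ with $R\subseteq A\setminus Y$ and $S\subseteq V\setminus(A\cup B)$. Then $X=Y\cup R\cup S$ lies in $D(G)$, and $|Y|+|R|=\rank G[A,V\setminus B]$.

(2) After twisting, we may assume that $c\ge0$ on an even delta-matroid $D$. Let $A$ be the support of $c$. Take $X\in D$ maximizing $|X\cap A|$, and take $Y\in D$ minimizing $|Y\cap A|$ and, subject to this, closest to $X$. If $i\in(Y\cap A)\setminus X$, then \eqref{exc} gives a minimizer $Y\sd ij$ closer to $X$. So $Y\cap A\subseteq X\cap A$, and $c(X)-c(Y)\ge|X\cap A|-|Y\cap A|=\rho(\sigma)$.
\end{proof}

For the rest of this subsection, $H$ is a fixed essential graph on $V$.

\begin{lemma}\label{LMprops}
Every twist $D$ of $D(H)$ has the following properties.
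\begin{enumerate}
\item[\rm(1)] An affine function that takes only the values $0,1$ on $D$ depends on at most one coordinate. On $D$ it is therefore a constant, $x_i$, or $1-x_i$.
\item[\rm(2)] Any two coordinates take all four values on $D$, and the affine hull of $D$ is $\RR^V$.
\item[\rm(3)] No transposition of two coordinates maps $D$ to itself.
\item[\rm(4)] Let $g$ be jump M-convex with $\dom g\subseteq\{0,1\}^V$. If, for some $\eta>0$, we have $|g|\le\eta$ on $D$ and $g>3\eta$ off $D$, then $g$ is affine on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may take $D=D(H)$. The linear part $c$ satisfies $\rho(c)\le1$, and $c_i+c_j\in\ZZ$ for each edge $ij$. Since $H$ is connected and nonbipartite, $c\in\ZZ^V$ or $c\in(\ZZ+\frac12)^V$. In the second case $2c$ is an integer vector without zero entries, and Lemma~\ref{LMrange} gives $\omega(H)\le\rho(2c)\le2$, which is false.

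So $c$ is integral. Let $\sigma$ be its sign vector and $S$ its support. By Lemma~\ref{LMrange},
\[
\rank H[S,V\setminus S]\le\rho(\sigma)\le1 .
\]
Since $H$ is prime, $|S|\le1$ or $|S|\ge|V|-1$. In the latter case, completing $\sigma$ to a vector in $\{\pm1\}^V$ increases $\rho$ by at most one, and again $\omega(H)\le2$. Hence $|S|\le1$.

(2) If $(x_i,x_j)$ omits a value, then after twisting $x_i+x_j$ takes only the values $0,1$, contrary to (1). An affine function vanishing on $D$ depends on at most one coordinate by (1), and is then zero because no coordinate is constant on $D$.

(3) Suppose that exchanging $i$ and $j$ preserves $D$. By (2), some $X\in D$ contains neither. Then $D\sd X=D(H')$ for a pivot $H'$ of $H$, and $i,j$ have the same neighbors in $H'$ outside $\{i,j\}$. So $H'$ has a split, which is impossible.

(4) For $x,y\in D$ the left side of \eqref{exc} is at most $2\eta$. Both points on the right side must therefore lie in $D$. Thus $g+\delta_D$ is jump M-convex, and Theorem~\ref{THrigid} applies after a twist.
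\end{proof}

Let $\KK$ be the class of jump M-convex functions that do not contain $H$.

\begin{lemma}\label{LMeasy}
The class $\KK$ contains all M-convex functions. It is closed under {\rm (O1)}, direct sums and pointwise limits.
\end{lemma}

\begin{proof}
If $h$ is M-convex, the set in \eqref{contain} has constant coordinate sum. By Lemma~\ref{LMrange}(1), it can be a twist of $D(H)$ only if $\omega(H)=0$.

Closure under translations, permutations, sign changes, positive multiples and restrictions is immediate. Suppose that $h+\varphi$ contains $H$, where $\varphi$ is separable convex. No coordinate is constant on $D(H)$, so $\varphi$ is finite, and hence affine, on the cube in \eqref{contain}. Then $h$ contains $H$.

For splitting it suffices to treat $g(y_i,y_j,x')=h(y_i+y_j,x')$. Suppose that $g$ contains $H$, with $D$ the set in \eqref{contain}. If at most one of $i,j$ belongs to $V$, then $h$ contains $H$. If both do, then $g(b+x)$ is symmetric in $x_i,x_j$. The coefficients of $x_i$ and $x_j$ in $\ell$ must be equal, since otherwise $(x_i,x_j)$ would omit $(1,0)$ or $(0,1)$ on $D$. So $D$ is symmetric in $i,j$, contrary to Lemma~\ref{LMprops}(3).

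For a direct sum, the set in \eqref{contain} is a product of two sets of constant parity. Every pivot of $H$ is connected, so $V$ lies within the variables of one summand. That summand contains $H$.

Finally, let $h_m\to h$ with $h_m\in\KK$, and suppose that $h$ contains $H$. Normalize $\ell$ so that the minimum in \eqref{contain} is $0$, and put $g_m(x)=h_m(b+x)-\ell(x)$ on the cube. Then $g_m\to0$ on $D$, while $g_m$ has a positive or infinite limit at every other point. By Lemma~\ref{LMprops}(4), for large $m$ the function $g_m$ agrees on $D$ with an affine function $\ell_m$. By Lemma~\ref{LMprops}(2), $\ell_m\to0$ on the whole cube. Hence $\arg\min(g_m-\ell_m)=D$ for large $m$, a contradiction.
\end{proof}

The central step is the identification of two binary variables.

\begin{lemma}\label{LMglue}
If $h(x,u,u')$ belongs to $\KK$, then so does
\[
g(x)=\min\{h(x,0,0),\,h(x,1,1)\},
\]
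provided that $\dom g\neq\emptyset$.
\end{lemma}

\begin{proof}
For real $\lambda$, the function $g_\lambda(x)=\min\{h(x,0,0),\,h(x,1,1)+\lambda\}$ is the composition of $h$ with an edge function of Example~\ref{EXfactor}. It has a constant-parity domain, and so is jump M-convex. Suppose that $g=g_0$ contains $H$. After applying (O1) to $h$, we may assume that $\dom h\subseteq\{0,1\}^V\times\{0,1\}^2$, and that $g$ is nonnegative with zero set a twist $D$ of $D(H)$.

For $x\in D$, put $z(x)=0$ if $h(x,0,0)=0$, and $z(x)=1$ otherwise. Choose $\lambda>0$ such that all positive values of $h(\cdot,0,0)$ and $h(\cdot,1,1)$ exceed $3\lambda$. Then $g_\lambda=\lambda z$ on $D$, and $g_\lambda>3\lambda$ off $D$. By Lemma~\ref{LMprops}(4) and (1), $z$ is a constant, $x_i$, or $1-x_i$. We extend $z$ to the cube by this formula.

Replace $h$ by $h+\lambda u-\lambda z(x)$. Now, for $k=0,1$, the function $h(\cdot,k,k)$ is nonnegative with zero set $\{x\in D\mid z(x)=k\}$. If $z$ is constant, this shows that $h$ contains $H$, a contradiction. Otherwise we may assume, after a twist, that $z=x_1$.

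Write $x=(x_1,y)$ and $D_k=\{y\mid(k,y)\in D\}$. For $p=(x_1,u,u')\in\{0,1\}^3$, let $h_p(y)$ be the corresponding section of $h$. Let $\mu_p$ be its minimum and $A_p$ its set of minimizers. Then
\[
\mu_{000}=\mu_{111}=0,\qquad A_{000}=D_0,\qquad A_{111}=D_1,\qquad \mu_{100}>0,\qquad \mu_{011}>0.
\]
Apply \eqref{exc} to minimizers of $h_{000}$ and $h_{111}$, with $s$ in the coordinate $u$. The increment $t$ cannot be in the coordinate $u'$, because $\mu_{011}+\mu_{100}>0$. So at least one of $\mu_{110}$ and $\mu_{010}$ is finite. Since $\mu_{100}$ and $\mu_{011}$ are positive, at least one of
\[
\text{(I)}\quad \mu_{110}<\mu_{100}+\mu_{010},\qquad\qquad
\text{(II)}\quad \mu_{010}<\mu_{011}+\mu_{110}
\]
holds.

Assume (I). Take any $y\in A_{000}$ and $y'\in A_{110}$, and apply \eqref{exc} to these two points with $s$ in the coordinate $x_1$. If $t$ were in a coordinate of $y$, the right side would be at least $\mu_{100}+\mu_{010}$, contrary to (I). So $t$ is in the coordinate $u$, and
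\[
\mu_{110}\ \ge\ h_{110}(y)+h_{000}(y').
\]
Thus $y\in A_{110}$ and $y'\in A_{000}$, which proves $A_{110}=D_0$. On the cube with $x_1=u=1$ and coordinates $(u',y)$, the function $h-\mu_{110}(1-u')$ therefore has $D$ as its set of minimizers. So $h$ contains $H$.

Assume (II). The same argument for $h_{111}$ and $h_{010}$ gives $A_{010}=D_1$. On the cube with $x_1=u'=0$ and coordinates $(u,y)$, the function $h-\mu_{010}u$ has $D$ as its set of minimizers. Again $h$ contains $H$, and both cases contradict $h\in\KK$.
\end{proof}

\begin{lemma}\label{LMnet}
Let $h\in\KK$, and let
\begin{equation}\label{net}
f(x)=\inf_{y,z}\,h(x,y,z,z),
\end{equation}
where $y$ and $z$ are integer vectors, possibly empty. If $\dom f\ne\emptyset$ and $f>-\infty$, then $\tilde f\in\KK$.
\end{lemma}

\begin{proof}
First suppose that $y$ is empty; we show that $f\in\KK$. Let $f_m$ be the minimum over $\|z\|_\infty\le m$, with $m$ large enough that $\dom f_m\ne\emptyset$. Translate the range of each component of $z$ to $[0,2m]$. Split both of its copies into $2m$ variables, and identify these in pairs by Lemma~\ref{LMglue}. The result is $f_m$, so $f_m\in\KK$. Since $f_m\to f$, we have $f\in\KK$.

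In general, let $\varepsilon$ be the parity of $\dom h$, and let $Y$ index the components of $y$. Let $k(x_0,y',u,u')$ be the indicator function of the M-convex set
\[
x_0\in\{0,1\},\qquad x_0+y'(Y)+u+u'=\varepsilon .
\]
In the direct sum of $h$ and $k$, identify the two copies of $z$, identify $y'$ with $y$, and identify $u'$ with $u$. On $\dom h$ we then have $x(N)+y(Y)\equiv\varepsilon\pmod2$. So a suitable integer $u$ exists exactly when $x_0\equiv x(N)\pmod2$. The result is $\tilde f$, which lies in $\KK$ by the first paragraph.
\end{proof}

We now prove that $\KK^\natural=\{f\mid\tilde f\in\KK\}$ is closed. By Lemma~\ref{LMnet}, it contains $\KK$ and all projections of members of $\KK$, including the \Mnat-convex functions. It is closed under (O3), because $\KK\subseteq\KK^\natural$ and the lift commutes with limits. Each $f$ is the projection of $\tilde f$ along $x_0$. An operation in (O1) can therefore be applied to $\tilde f$ and followed by this projection, which proves closure under (O1).

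The result of an operation in (O2) has the form \eqref{net}. Here $h$ is the direct sum of the lifts of the arguments, whose parity variables are included in $y$, and of auxiliary functions of the following kinds.
\begin{itemize}
\item Projection and composition need no auxiliary functions.
\item Aggregation and convolution need indicator functions of linear equations with coefficients $\pm1$.
\item A network needs one such equation for each vertex. For each arc $a$ with cost $\varphi_a$, it also needs the function of $(\xi,\xi')$ that equals $\varphi_a(\xi)$ if $\xi=\xi'$ and $+\infty$ otherwise.
\end{itemize}
All the auxiliary functions are M-convex after sign changes. So $h\in\KK$ by Lemma~\ref{LMeasy}, and Lemma~\ref{LMnet} completes the proof of Theorem~\ref{THclosed}. \qed

\subsection{Proof of Theorem~\ref{THmain}}

For the ``only if'' part, let $H$ be an essential induced subgraph of $G$. Then $\delta_{D(G)}$ contains $H$. If no member of $\FF$ contains $H$, then no member of $\langle\FF\rangle$ does, by Theorem~\ref{THclosed}.

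The ``if'' part uses two constructions. The first is the usual splitting of a binary delta-matroid along a split of its graph.

\begin{lemma}\label{LMsplit}
If $G$ has a split, then $\delta_{D(G)}$ is a composition of $\delta_{D(G_1)}$ and $\delta_{D(G_2)}$ for two proper induced subgraphs $G_1,G_2$.
\end{lemma}

\begin{proof}
Let $(A,B)$ be a split. If no edge joins $A$ and $B$, take the direct sum for $G[A]$ and $G[B]$. Otherwise the edges between $A$ and $B$ form a complete bipartite graph. Choose one of them, $ab$, with $a\in A$. Put $G_1=G[A\cup\{b\}]$ and $G_2=G[B\cup\{a\}]$.

Let $\operatorname{pm}(X)$ be the number of perfect matchings of $G[X]$. Those with exactly $t$ edges between $A$ and $B$ come in groups of $t!$. So, with $X_A=X\cap A$ and $X_B=X\cap B$,
\[
\operatorname{pm}(X)\equiv\operatorname{pm}(X_A)\operatorname{pm}(X_B)+\operatorname{pm}(X_A\cup\{b\})\operatorname{pm}(X_B\cup\{a\})\pmod 2.
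\]
By the parity of $|X_A|$, at most one of the two products is nonzero. Thus $D(G)$ is the composition in which the variable $b$ of $G_1$ is identified with the variable $a$ of $G_2$.
\end{proof}

\begin{lemma}\label{LMtwo}
If $\omega(G)\le2$, then $D(G)$ is M-generated.
\end{lemma}

\begin{proof}
By Lemma~\ref{LMrange}(1), some twist $D$ of $D(G)$ has members of only one size, or of only two sizes $r$ and $r+2$. In the first case $D$ is the base family of a matroid. In the second, \eqref{exc} shows that the two layers are the base families of matroids $M_-$ and $M_+$.

We claim that their closure operators satisfy $\operatorname{cl}_+(Z)\subseteq\operatorname{cl}_-(Z)$ for all $Z$. Otherwise there are a circuit $C$ of $M_+$ and an element $i\in C$ with $i\notin\operatorname{cl}_-(C-i)$. Choose a base $X\ni i$ of $M_-$ with $C-i\subseteq\operatorname{cl}_-(X-i)$. Choose a base $Y\supseteq C-i$ of $M_+$, so that $i\notin Y$. By \eqref{exc} and the minimality of $|X|$, there is $j\in Y\setminus X$ with $X-i+j\in D$ and $Y+i-j\in D$. The second condition forces $j\in C-i$, and the first forces $j\notin\operatorname{cl}_-(X-i)$. This is a contradiction.

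The claim says that $M_-$ is a quotient of $M_+$. By the factorization theorem for quotients \cite[Section 7.3]{Oxl11}, there is a matroid $M$ of rank $r+2$ on $V\cup\{p,q\}$ with $M\backslash\{p,q\}=M_+$ and $M/\{p,q\}=M_-$. The composition of its base family with $\{(0,0),(1,1)\}$ on $p,q$ is $D$.
\end{proof}

We prove the ``if'' part by induction on $|V|$. If $G$ has a split, apply Lemma~\ref{LMsplit} and the induction hypothesis. If $\omega(G)\le2$, apply Lemma~\ref{LMtwo}. Otherwise $G$ is itself essential, so some $f\in\FF$ contains it. From $\tilde f$ we obtain by (O1) a nonnegative function $g$ with zero set $D(G)$. Then $\delta_{D(G)}=\lim_{m\to\infty}mg$ belongs to $\langle\FF\rangle$. \qed

\section{Consequences}\label{SCcons}

\subsection{M-generated binary delta-matroids}

\begin{corollary}\label{CObin}
The delta-matroid $D(G)$ is M-generated if and only if every prime induced subgraph of $G$ has width at most two. This can be decided in polynomial time.
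\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{THmain} with $\FF=\emptyset$. A split can be found in polynomial time \cite{Cun82}. Repeated use of Lemma~\ref{LMsplit} therefore reduces $G$ to at most $|V|$ prime induced subgraphs, and $D(G)$ is M-generated exactly when each of them has width at most two.

A nonbipartite graph $H$ has width two exactly when, for some edge $ab$, the other vertices can be partitioned into an independent set of $H$ and an independent set of $H*ab$. Indeed, a set $A\supseteq\{a,b\}$ has $\rank H[A]=2$ exactly when the Schur complement $(H*ab)[A\setminus\{a,b\}]$ vanishes. For each edge $ab$ this is an instance of 2-SAT.
\end{proof}

The proof shows that an M-generated $D(G)$ is obtained from matroids by twists and compositions alone. For binary even delta-matroids, neither valuations nor limits add anything.

\begin{remark}
Binary delta-matroids that are not even are covered through the parity lift, by the following known construction. Let $S$ be the family of nonsingular principal submatrices of a symmetric matrix $M$ over GF(2), with diagonal $d$. An $n\times n$ matrix of this kind satisfies $d^{\top}\operatorname{adj}(M)\,d=\operatorname{tr}(M\operatorname{adj}M)=n\det M$. Applying this to each principal submatrix shows that the lift of $\delta_S$ is $\delta_{D(G)}$ for
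\[
G=\begin{bmatrix}0&d^{\top}\\ d&M+dd^{\top}\end{bmatrix}.
\]
A closed class contains a function if and only if it contains its lift, so Theorem~\ref{THmain} applies to $S$.
\end{remark}

\subsection{A function of five variables}

\begin{corollary}\label{COfive}
Define $f$ on the subsets of $\ZZ/5\ZZ$ by $f(X)=1$ if $X$ is one of the ten sets $\{i,i+2\}$ and $\{i,i+1,i+2\}$, and $f(X)=0$ otherwise. Put $f=+\infty$ outside $\{0,1\}^5$. Then $f$ is jump \Mnat-convex, but it is not M-generated.
\end{corollary}

\begin{proof}
Let $S$ be the zero set of $f$. We count perfect matchings in $W_5$, with the hub as the parity coordinate. The even subsets of the rim that lie in $D(W_5)$ are the empty set, the five edges and the five four-element sets. The odd subsets that lie in $D(W_5)$ after adding the hub are the five singletons, the five sets $\{i,i+1,i+3\}$ and the whole rim. Hence the lift of $\delta_S$ is $\delta_{D(W_5)}$, and $\delta_S$ is jump \Mnat-convex.

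Each of the ten remaining sets is at distance one from $S$. So $f$ is the convolution of $\delta_S$ with $\|\cdot\|_1$, restricted to the cube, and is jump \Mnat-convex. The set of minimizers of $\tilde f$ is $D(W_5)$. Thus $f$ contains the essential graph $W_5$ of Example~\ref{EXwheel}, and Theorem~\ref{THclosed} applies.
\end{proof}

Since limits are among our operations, $f$ cannot even be approximated by M-generated functions.

\begin{remark}
The set $S$ above is not M-generated either, and five is the least possible dimension for such a subset of the cube. Indeed, the lift of a smaller example would be an even delta-matroid on at most five elements. By the computation of \cite{DK15} it would be realized by a matching gadget, and hence be M-generated.
\end{remark}

\subsection{An infinite chain of closed classes}

Define the \emph{width} of a jump M-convex function $h$ on $\ZZ^N$ as
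\[
\min_{\sigma\in\{\pm1\}^N}\ \sup_{x,y\in\dom h}\langle\sigma,x-y\rangle .
\]
It is zero exactly for sign changes of M-convex functions, and it equals $\omega(G)$ for $\delta_{D(G)}$. Let $\mathcal W_k$ be the closed class generated by the jump M-convex functions of width at most $k$. Thus $\mathcal W_0$ is the class of M-generated functions.

\begin{corollary}\label{COchain}
{\rm (1)} For $k\ge2$, we have $\delta_{D(G)}\in\mathcal W_k$ if and only if every prime induced subgraph of $G$ has width at most $k$.

\noindent
{\rm (2)} The following inclusions hold:
\[
\{\text{\Mnat-convex fns}\}\subsetneq\mathcal W_0\subseteq\mathcal W_2\subsetneq\mathcal W_4\subsetneq\mathcal W_6\subsetneq\cdots\subsetneq\{\text{jump \Mnat-convex fns}\}.
\]
{\rm (3)} For no $k$ are all jump \Mnat-convex functions generated by $\mathcal W_k$ together with the jump \Mnat-convex functions of at most $k$ variables.
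\end{corollary}

\begin{proof}
By Lemma~\ref{LMrange}(1), a jump M-convex function that contains $H$ has width at least $\omega(H)$. Conversely, $\delta_{D(H)}$ contains $H$ and has width $\omega(H)$. So (1) follows from Theorem~\ref{THmain}.

The graphs $H_g$ of Example~\ref{EXchain} give $\delta_{D(H_g)}\in\mathcal W_{2g}\setminus\mathcal W_{2g-2}$ for $g\ge2$. The first inclusion in (2) is strict because of the set $\{0,2\}$. This proves (2).

A function of at most $k$ variables contains no graph with more than $k+1$ vertices. If $2g>k$, then $H_g$ is therefore contained neither in such a function nor in one of width at most $k$. Theorem~\ref{THclosed} gives (3).
\end{proof}

\begin{remark}
The graphs $H_g$ are outerplanar, and hence are circle graphs \cite{WP85}. By \cite{Bou87}, each has a real skew-symmetric signing $A$ whose principal minors are all $0$ or $1$. The polynomial $\det(\operatorname{diag}(z)+A)$ has no zero when all $z_i$ have positive real part, and its support is a twist of $D(H_g)$. Thus the jump M-convex functions that come from polynomials with the half-plane property \cite{Bra10} lie in no single $\mathcal W_k$. By contrast, those that come from weighted factors all lie in $\mathcal W_0$.
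\end{remark}

We have not described all M-generated functions. In particular, we do not know whether $\mathcal W_0=\mathcal W_2$, or whether every jump \Mnat-convex function on $\{0,1\}^4$ is M-generated.

\begin{thebibliography}{99}

\bibitem{Bou87} A. Bouchet, Unimodularity and circle graphs, \emph{Discrete Math.} 66 (1987), 203--208.

\bibitem{Bou88} A. Bouchet, Representability of $\triangle$-matroids, \emph{Colloq. Math. Soc. J\'anos Bolyai} 52 (1988), 167--182.

\bibitem{BC95} A. Bouchet and W. H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, \emph{SIAM J. Discrete Math.} 8 (1995), 17--32.

\bibitem{BCG98} A. Bouchet, W. H. Cunningham and J. F. Geelen, Principally unimodular skew-symmetric matrices, \emph{Combinatorica} 18 (1998), 461--486.

\bibitem{Bra10} P. Br\"and\'en, Discrete concavity and the half-plane property, \emph{SIAM J. Discrete Math.} 24 (2010), 921--933.

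\bibitem{CHMMN18} C. Chun, R. Hall, C. Merino, I. Moffatt and S. Noble, The structure of delta-matroids with width one twists, arXiv:1705.09129.

\bibitem{Cun82} W. H. Cunningham, Decomposition of directed graphs, \emph{SIAM J. Algebraic Discrete Methods} 3 (1982), 214--228.

\bibitem{DW92} A. W. M. Dress and W. Wenzel, Valuated matroids, \emph{Adv. Math.} 93 (1992), 214--250.

\bibitem{DK15} Z. Dvo\v{r}\'ak and M. Kupec, On planar Boolean CSP, \emph{Proc. ICALP 2015}, 432--443.

\bibitem{HLSV22} E. Husi\'c, G. Loho, B. Smith and L. A. V\'egh, On complete classes of valuated matroids, \emph{Proc. SODA 2022}; arXiv:2107.06961.

\bibitem{KKR19} A. Kazda, V. Kolmogorov and M. Rol\'inek, Even delta-matroids and the complexity of planar Boolean CSPs, \emph{ACM Trans. Algorithms} 15 (2019); arXiv:1602.03124.

\bibitem{KMT07} Y. Kobayashi, K. Murota and K. Tanaka, Operations on M-convex functions on jump systems, \emph{SIAM J. Discrete Math.} 21 (2007), 107--129.

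\bibitem{Mur03} K. Murota, \emph{Discrete Convex Analysis}, SIAM, 2003.

\bibitem{Mur06} K. Murota, M-convex functions on jump systems: a general framework for minsquare graph factor problem, \emph{SIAM J. Discrete Math.} 20 (2006), 213--226.

\bibitem{Mur21} K. Murota, A note on M-convex functions on jump systems, \emph{Discrete Appl. Math.} 289 (2021), 492--502; arXiv:1907.06209.

\bibitem{Oum05} S. Oum, Rank-width and vertex-minors, \emph{J. Combin. Theory Ser. B} 95 (2005), 79--100.

\bibitem{Oxl11} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{WP85} W. Wessel and R. P\"oschel, On circle graphs, in \emph{Graphs, Hypergraphs and Applications}, Teubner, 1985, 207--210.

\end{thebibliography}

\end{document}
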